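\documentclass[leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,hscale=0.75]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\vph}{\varphi}
\newcommand{\vep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\gm}{\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Recovering the order of the data]{Average-distance problem with curvature penalization: recovering the order of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the average squared distance functional with length and curvature penalization, for $n$ unordered noisy samples of a $C^{1,1}$ arc in $\R^d$. The arc may cross itself, transversally and away from its endpoints. The sampling density is bounded above and below, and the noise is conditionally centered and sub-Gaussian, of size $\sigma$ in each direction. We prove that, for suitable parameters and with high probability, every global minimizer recovers the arc as a parameterized curve, with error of order $\sigma^{4/3}+(\sigma^2d/n)^{2/5}+(\log n/n)^2$, provided this quantity is small. The constants do not depend on $d$, and no estimator can improve the first two terms. When the second term is much larger than the others and $d\ge\log n$, the minimizer agrees to leading order with the cubic smoothing spline computed from the true, unobserved, positions of the data along the arc. We also show that crossings are not recovered if the curvature term is too weak.
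\end{abstract}

\maketitle

\section{Introduction}

The average-distance problem of Buttazzo, Oudet and Stepanov \cite{BOS} asks for a short connected set lying close to a given measure. In order to parameterize data, Lu and Slep\v{c}ev restricted the competitors to curves \cite{LS16}, and later added a penalty on curvature \cite{LS}. We consider their problem with the squared distance. For a curve $\vph$ we write $L(\vph)$ for its length and $\Gamma_\vph$ for its image.

\begin{problem}\label{prob}
Given $d\ge2$, a compactly supported probability measure $\mu$ on $\R^d$, and $\la,\vep>0$, minimize
\[
\E_\mu^{\la,\vep}(\vph):=\int_{\R^d}\dist(x,\Gamma_\vph)^2\,d\mu(x)+\la L(\vph)+\vep\int_0^{L(\vph)}|\vph''|^2\,ds
\]
among arc-length parameterized curves $\vph$ of class $H^2$.
\end{problem}

It is proven in \cite{LS} that minimizers exist and are $C^{1,1}$. That paper also compares Problem \ref{prob} with spline smoothing. If each data point $X_i$ comes with its position $T_i\in[0,\ell]$ along the curve, one can compute the cubic smoothing spline
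\begin{equation}\label{spline}
f_*:=\operatorname*{argmin}_{f\in H^2([0,\ell];\R^d)}\ \frac1n\sum_{i=1}^n|X_i-f(T_i)|^2+\vep\int_0^\ell|f''|^2\,dt .
\end{equation}
This is a linear problem, and it is well understood. In Problem \ref{prob} not even the order of the points is given, and Lu and Slep\v{c}ev single this out as a major difficulty. Our aim is to determine whether minimizers find the order, and how much accuracy is lost by not knowing it.

The question goes back to the principal curves of Hastie and Stuetzle \cite{HS}, whose algorithm alternates between projecting and smoothing. Tibshirani \cite{Tib} defined a principal curve through the conditional mean of a latent variable model, and this is the model we use. K\'egl, Krzy\.zak, Linder and Zeger \cite{KKLZ}, Smola, Mika, Sch\"olkopf and Williamson \cite{SMSW}, and Biau and Fischer \cite{BF} bounded the excess of the average-distance term for regularized curves. Such bounds do not control the parameterization. Kirov and Slep\v{c}ev \cite{KS} studied the linear stability of a segment under noise, for $\vep=0$. Delattre and Fischer \cite{DF19} proved that length-constrained curves recover the image of a possibly non-injective curve as the noise vanishes; see also \cite{DFrates} for rates. For injective curves, Warren, Afanassiev, Kobayashi, Kim and Schiebinger \cite{WAKKS} proved that the length penalty recovers the order in the noiseless limit. An earlier result of this kind, for traveling salesman tours, is due to Giesen \cite{Gie}.

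Sharp rates are known for other estimators of embedded manifolds. For noise orthogonal to the manifold we refer to Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW} and to Aamari and Levrard \cite{AL}. The work closest to our noise model is that of Puchkin and Spokoiny \cite{PS}. For closed embedded curves in fixed dimension, and sufficiently small centered noise of norm at most $M$, their rate has the regression term $(M^2\log n/n)^{2/5}$; we return to it in Section \ref{lower}. Under isotropic Gaussian noise, embedded manifolds can be fitted to accuracy about $\sigma^2$, see Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} and Li and Yao \cite{LY}. Self-intersections are allowed, without noise, by Aamari and Berenfeld \cite{AB}.

\medskip

Three obstacles separate Problem \ref{prob} from \eqref{spline}.
\begin{enumerate}
\item[($*$)] For $\vep=0$, planar minimizers are injective \cite{LS16,DF20}, so they cannot follow a curve through a crossing.
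\item[($**$)] The point of the curve on which $X_i$ projects depends on the noise in $X_i$. Hence the noise is no longer centered once the data are ordered by projection.
\item[($***$)] Noise of size $\sigma$ in each direction has norm about $\sigma\sqrt d$. In high dimension this can exceed the diameter of the curve, and then no data point is near the curve.
\end{enumerate}
The following model allows all three.

\begin{defn}\label{model}
Let $K\ge3$ and $\sigma>0$. An arc-length parameterized $C^{1,1}$ curve $\gm:[0,\ell]\to\R^d$ is $K$-admissible if $1/K\le\ell\le K$, $|\gm''|\le K$, and
\begin{equation}\label{trans}
\begin{aligned}
|s-t|&\le K\big(|\gm(s)-\gm(t)|+\min\nolimits_\pm|\gm'(s)\pm\gm'(t)|\big)&&\text{for all }s,t,\\
|s-t|&\le K|\gm(s)-\gm(t)|&&\text{for all }s\text{ and for }t\in\{0,\ell\}.
\end{aligned}
\end{equation}
A $(K,\sigma)$-sample of such a curve consists of points $X_i=\gm(T_i)+\eta_i$, $i=1,\dots,n$, where the pairs $(T_i,\eta_i)$ are i.i.d., $T_i$ has a density on $[0,\ell]$ with values in $[1/K,K]$, and
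\begin{equation}\label{subg}
\mathbb{E}\big[e^{\ip{\eta_i}{v}}\mid T_i\big]\le e^{\sigma^2|v|^2/2}\qquad\text{for all }v\in\R^d .
\end{equation}
Its empirical measure is $\mu_n:=\frac1n\sum_i\delta_{X_i}$.
\end{defn}

By compactness, a $C^{1,1}$ arc is admissible for some $K$ as soon as it has no self-tangency and its endpoints are not multiple points. Condition \eqref{subg} implies $\mathbb{E}[\eta_i\mid T_i]=0$. Otherwise the law of the noise is unknown, and it may depend on $T_i$.

We compare curves through their arc-length parameterizations. If $\vph$ has length $L$, let
\[
\Delta(\vph,\gm):=\inf\bigg\{\Big(\int_{[0,\ell]\cap[\alpha,\alpha+L]}|\vph(t-\alpha)-\gm(t)|^2dt\Big)^{1/2}+\alpha^2+(\alpha+L-\ell)^2\bigg\},
\]
where the infimum is over $\alpha\in\R$ and the two orientations of $\vph$. The mismatch of the endpoints enters quadratically. A curve which takes a wrong turn at a crossing is far from $\gm$ in this sense, even if it has the same image. Our main result is the following.

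\begin{thm}\label{main}
There are $a_0,C>0$, depending only on $K$, with the following property. Let $d,n\ge2$, let $X_1,\dots,X_n$ be a $(K,\sigma)$-sample of $\gm$, and let $\la=ah^2$ and $\vep=h^4$, where
\begin{equation}\label{param}
h\le a\le a_0,\qquad \sigma^2\le ah^3,\qquad \sigma^2d\le nh^5,\qquad \log n\le a_0nh .
\end{equation}
Then with probability at least $1-Ch$, every minimizer $\vph$ of $\E^{\la,\vep}_{\mu_n}$ has the following properties.
\begin{enumerate}
\item[(i)] $\Delta(\vph,\gm)\le Ch^2$. Moreover, orient $\vph$ suitably and let $\vph(S_i)$ be a point of $\Gamma_\vph$ nearest to $X_i$. Then there are $\alpha\in\R$ and a set $A$ of at least $(1-Ch)n$ indices such that
\[
\frac1n\sum_{i\in A}|S_i+\alpha-T_i|^2\le Ch^3 .
\]
\item[(ii)] Assume also $\sigma^2\log(1/h)\le nh^5$, and extend the spline $f_*$ of \eqref{spline} linearly beyond $[0,\ell]$. Then $\vph$ is a reparameterization of a curve $f_*+u:[\alpha,\beta]\to\R^d$, where $|\alpha|+|\beta-\ell|\le Ch$ and
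\[
\|u\|_{L^2}+h\|u'\|_{L^2}+h^2\|u''\|_{L^2}\le Ca^{1/12}h^2 .
\]
\end{enumerate}
\end{thm}

Taking $a=a_0$ and the smallest $h$ allowed by \eqref{param} gives
\begin{equation}\label{rate}
\Delta(\vph,\gm)\le C\Big(\sigma^{4/3}+\big(\sigma^2d/n\big)^{2/5}+\big(\log n/n\big)^2\Big),
\end{equation}
whenever the right-hand side is small enough in terms of $K$. The last term can be dropped if $\sigma\ge(\log n/n)^{3/2}$. The other two cannot be improved by any method.

\begin{thm}\label{minimax}
There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $d\ge2$, $\sigma\le1$ and $\sigma^2d\le n$. For every estimator $\hat\vph=\hat\vph(X_1,\dots,X_n)$ there is a $(K,\sigma)$-sample of a $K$-admissible curve $\gm$ such that, with probability at least $1/2$,
\[
\Delta(\hat\vph,\gm)\ge c\Big(\sigma^{4/3}+\big(\sigma^2d/n\big)^{2/5}\Big).
\]
\end{thm}

The term $(\sigma^2d/n)^{2/5}$ is the classical rate of regression with known $T_i$. Thus the cost of not knowing the $T_i$ is the term $\sigma^{4/3}$, and there is a transition at $n\approx d\sigma^{-4/3}$. Above it, further data do not reduce the worst-case error. Below it, part (ii) of Theorem \ref{main} shows that nothing is lost to leading order. Indeed, suppose that $h:=(\sigma^2d/n)^{1/5}\to0$, $n\ll d\sigma^{-4/3}$, $nh\gg\log n$ and $d\ge\log n$. Then we may take $a=\max\{h,\sigma^2/h^3\}\to0$. The minimizer is within $o(h^2)$ of the spline, while for Gaussian noise the error of the spline itself is of order $h^2$.

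In \cite{LS} the curvature term serves to make minimizers regular. The next result shows that it is also needed for the order. Note that \eqref{param} allows $\vep=a_0^{-2}\la^2$, so the power of $\la$ below is sharp.

\begin{thm}\label{needed}
Let $\gm$ be an admissible curve of length $1$. Assume that $\gm(t^*)=\gm(t^{**})$ for exactly one pair $t^*<t^{**}$, and that $\gm$ is straight near $t^*$ and $t^{**}$. Let $\mu$ be the arc-length measure on $\gm$. There is $c_\gm>0$ such that, if $\la\le c_\gm$ and $0\le\vep\le c_\gm\la^2$, then every minimizer $\vph$ of $\E^{\la,\vep}_\mu$ satisfies $\Delta(\vph,\gm)\ge c_\gm$. (For $\vep=0$ the minimum is over Lipschitz curves.)
\end{thm}

These results concern global minimizers, with parameters chosen in terms of $K,\sigma,d,n$. We do not address how to compute minimizers, or how to choose the parameters from the data.

\medskip

Section \ref{prel} sets up a deterministic framework and proves two estimates valid for all curves. In Section \ref{struct} we show that minimizers are close to any curve which fits the data like a spline, and we deduce Theorem \ref{main}. Section \ref{sharp} contains the proofs of Theorems \ref{minimax} and \ref{needed}. The probabilistic estimates are in the Appendix.

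\section{Preliminaries}\label{prel}

The letters $c,C$ and the symbol $O(\cdot)$ refer to constants depending only on $K$, and in particular not on $d$. We always assume $0<h\le a\le a_0$, and we decrease $a_0=a_0(K)$ finitely many times. We split $[0,\ell]$ into equal intervals of length between $h/2$ and $h$, called \emph{cells}.

For an interval $I$ let
\[
\|u\|_I^2:=\int_I|u|^2+h^2|u'|^2+h^4|u''|^2 .
\]
If $h/4\le|I|\le Ch$, and $s,s'\in I$ satisfy $|s-s'|\ge h/4$, then
\begin{align}
\sup_I\big(|u|+h|u'|\big)&\le Ch^{-1/2}\|u\|_I,\label{sob}\\
\|u\|_I^2&\le C\Big(h|u(s)|^2+h|u(s')|^2+h^4\int_I|u''|^2\Big).\label{interp}
\end{align}
Both follow by rescaling from the case $h=1$, applied to each component.

We describe the data by a probability measure $\pi$ on pairs $(t,x)\in[0,\ell]\times\R^d$ whose second marginal is $\mu$. The variable $t$ is a label, which the functional does not see. We write $\pi[F]:=\int F\,d\pi$ and $\pi[F;A]:=\int_AF\,d\pi$.

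\begin{defn}\label{ref}
Let $1/K\le\ell\le K$. A curve $f\in C^{2,1}([0,\ell];\R^d)$ is a reference curve for $\pi$ if it satisfies \eqref{trans} and
\begin{equation}\label{fbounds}
\big||f'|-1\big|\le Kh,\qquad|f''|\le K,\qquad|f'''|\le K/h,
\end{equation}
and if, with $\xi:=x-f(t)$, for all unit vectors $v$ and all intervals $I\subseteq[0,\ell]$,
\begin{align}
|I|/K\le\pi(t\in I)&\le K|I|&&\text{if }|I|\ge h/40,\label{H1}\\
\pi\big[\ip{\xi}{v}^2;\,t\in I\big]&\le Kah^4&&\text{if }|I|\le h,\label{H2}\\
\pi\big[(|\ip{\xi}{v}|-h)_+^2\big]&\le Kh^5 .\label{H3}
\end{align}
Its defect is
\[
\Res:=\sup\Big\{\pi\big[\ip{\xi}{u(t)}\big]-h^4\int_0^\ell\ip{f''}{u''}\ :\ \|u\|_{[0,\ell]}\le1\Big\}.
\]
\end{defn}

Only one-dimensional projections of $\xi$ appear here, and this is how we deal with ($***$). The defect vanishes exactly when $f$ solves the Euler--Lagrange equation of the smoothing spline.

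We fix a reference curve $f$, and extend it to $\R$ by letting $f''$ decrease linearly to zero over a distance $h$. Then \eqref{fbounds} holds on $\R$, with $2Kh$ in the first bound. Let $\tau:=f'/|f'|$ and $r_0:=1/(20K)$. By Taylor's formula,
\begin{equation}\label{chord}
0.9|s-t|\le|\ip{f(s)-f(t)}{\tau(s)}|\le|f(s)-f(t)|\le1.1|s-t|\qquad\text{if }|s-t|\le r_0 .
\end{equation}
The labels at which two branches come close form the set
\[
Z_r:=\{t\in[0,\ell]:\ |f(s)-f(t)|\le r\text{ for some }s\in[0,\ell]\text{ with }|s-t|\ge r_0/2\}.
\]

\begin{lem}\label{cross}
The set $Z_r$ is covered by at most $C$ intervals of length $Cr$. If $r\le c$, its distance from $\{0,\ell\}$ is at least $c$.
\end{lem}

\begin{proof}
We may assume $r\le r_0/(4K)$. For a pair $(s,t)$ as in the definition of $Z_r$, \eqref{trans} gives $\min_\pm|f'(s)\pm f'(t)|\ge r_0/(4K)$. As $|f'|=1+O(h)$, it follows that $|pf'(s)-qf'(t)|\ge c(|p|+|q|)$ for $p,q\in\R$. Cover $[0,\ell]^2$ by at most $C$ squares of small fixed side. If two such pairs $(s,t)$ and $(s',t')$ lie in the same square, Taylor's formula gives
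\[
2r\ge\big|\big(f(s')-f(s)\big)-\big(f(t')-f(t)\big)\big|\ge\tfrac c2\big(|s'-s|+|t'-t|\big).
\]
This proves the first statement. If $t<r_0/2$, then $s\ge r_0/2$, and the second line of \eqref{trans} gives $r_0/(2K)\le|f(s)-f(0)|\le r+1.1t$. Hence $t\ge c$. The other endpoint is treated in the same way.
\end{proof}

In the next two lemmas $\vph:[0,L]\to\R^d$ is any arc-length parameterized curve, $S=S(t,x)\in[0,L]$ is any Borel function, and
\[
w:=\vph(S)-f(t),\qquad W:=\pi\big[|w|^2\big].
\]
The first lemma says that visiting the data in a different order saves very little length.

\begin{lem}\label{length}
We have $L\ge\ell-Ch-CW/h^2$. If $W\le h^3$, then
\[
L\ge\ell+D-Ch,\qquad\text{where }D:=\max_s\dist\big(\vph(s),f([0,\ell])\big).
\]
\end{lem}

\begin{proof}
Let $t_j:=jh$ for $0\le j\le m:=\lfloor\ell/h\rfloor$. Call $j$ \emph{good} if $t_j\notin Z_{3h}$ and $\dist(f(t_j),\Gamma_\vph)\le h/10$. If the second condition fails, then $|w|\ge h/20$ whenever $|t-t_j|\le h/40$. By \eqref{H1} and Lemma \ref{cross}, the number $N$ of indices which are not good is therefore at most $C+CW/h^3$.

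For good $j$ choose $y_j=\vph(s_j)$ within $h/10$ of $f(t_j)$. For the other indices let $y_j:=f(t_j)$. The sides of the polygon $y_0\dots y_m$ have length at most $1.3h$. Summing by parts, its total length is at least
\[
\sum_{j<m}\ip{y_{j+1}-y_j}{\tau(t_j)}\ge mh(1-Ch)-\frac h{10}\Big(2+\sum_{0<j<m}|\tau(t_j)-\tau(t_{j-1})|\Big)\ge\ell-Ch .
\]
If $i,j$ are good and $|i-j|\ge2$, then $|y_i-y_j|\ge1.6h$, by \eqref{chord} or because $t_j\notin Z_{3h}$. Also $y_j\ne y_{j+1}$, so the $s_j$ are distinct.

If there is no good index the first statement is trivial. Otherwise the $s_j$ cut $[0,L]$ into two outer pieces and $m-N$ inner pieces. To an inner piece with ends $s_j$ and $s_{j+1}$ assign the side $y_jy_{j+1}$. Every other inner piece is longer than all the sides, and we assign to it any side not yet used. Each inner piece is at least as long as its side, and $N$ sides remain. Hence $L\ge\ell-Ch-1.3hN$, which is the first statement.

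If $W\le h^3$, then $N\le C$, so good indices exist. Some piece has length at least $D-h/10$, and we counted at most $1.3h$ for it. This gives the second statement.
\end{proof}

The second lemma bounds what a curve can gain by adapting to the noise. Let
\[
G:=\big(2\ip{\xi}{w}-\tfrac12|w|^2\big)_+,\qquad\text{so that}\qquad|x-\vph(S)|^2\ge|\xi|^2+\tfrac12|w|^2-G .
\]

\begin{lem}\label{gain}
Let $\vph\in H^2$ and $B:=\|\vph''\|_{L^2}$.
\begin{enumerate}
\item[(i)] If $I,J$ are intervals of length at most $h$, then $\pi[G;\,t\in I,\,S\in J]\le Ch^4\big(a+\sqrt a\,\|\vph''\|_{L^2(J)}\big)$.
\item[(ii)] If $100h\le r\le1$, then $\pi[G;\,|w|\ge r]\le Ch^5r^{-1}(1+L+\sqrt LB)$.
\end{enumerate}
\end{lem}

\begin{proof}
Given intervals $I\subseteq[0,\ell]$ and $J\subseteq[0,L]$ with left ends $t_0$ and $s_0$, let $V$ be the span of $\vph(s_0)-f(t_0)$, $\vph'(s_0)$ and $f'(t_0)$. For $t\in I$ and $S\in J$, Taylor's formula gives $w=w_0+\rho$, where $w_0\in V$ and
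\[
\rho=\int_{s_0}^S(S-s)\vph''(s)\,ds-\int_{t_0}^t(t-s)f''(s)\,ds .
\]

(i) Let $P$ and $P^\perp$ be the orthogonal projections on $V$ and $V^\perp$. Since $\ip{\xi}{w}=\ip{P\xi}{w}+\ip{\xi}{P^\perp\rho}$,
\[
G\le2|P\xi|^2+2h\int_J|\ip{\xi}{P^\perp\vph''(s)}|\,ds+2h\int_I|\ip{\xi}{P^\perp f''(s)}|\,ds .
\]
The right-hand side does not depend on $S$, and we integrate it over $\{t\in I\}$. By \eqref{H2} the first term contributes at most $6Kah^4$. By \eqref{H1} and \eqref{H2}, $\pi[|\ip{\xi}{v}|;\,t\in I]\le K\sqrt a\,h^{5/2}|v|$ for all $v$. So the other terms contribute at most $C\sqrt a\,h^{7/2}(\sqrt h\,\|\vph''\|_{L^2(J)}+h)$. As $h\le a$, (i) follows.

(ii) Partition $[0,L]$ into intervals $J$ with $\int_J(1+|\vph''|)\le\sqrt r$, and $[0,\ell]$ into intervals $I$ with $\int_I(1+|f''|)\le\sqrt r$. This can be done with at most $Cr^{-1}(1+L+\sqrt LB)$ pairs $(I,J)$, so it suffices to bound the contribution of one pair by $Ch^5$. We have $|\rho|\le2r$. Thus $|w|\ge r$ implies $|w_0|\le3|w|$ and $|\ip{\xi}{w}|\le\zeta|w|$, where
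\[
\zeta:=3\sum_k|\ip{\xi}{e_k}|+r^{-1/2}\Big(\int_J|\ip{\xi}{\vph''(s)}|\,ds+\int_I|\ip{\xi}{f''(s)}|\,ds\Big)
\]
and $\{e_k\}$ is an orthonormal basis of $V$. If also $G>0$, then $\zeta>r/4\ge25h$, and $G\le2\zeta^2\le8(\zeta-11h)_+^2$. Now $\zeta=\int|\ip{\xi}{v}|\,d\nu(v)$ for a measure $\nu$ of mass at most $11$ on the unit sphere. Minkowski's inequality and \eqref{H3} give $\pi[(\zeta-11h)_+^2]\le121Kh^5$.
\end{proof}

\section{Structure of minimizers}\label{struct}

Both parts of Theorem \ref{main} follow from one deterministic statement.

\begin{thm}\label{det}
There are $a_0,C>0$, depending only on $K$, such that the following holds for $h\le a\le a_0$. Let $f$ be a reference curve for $\pi$, and let $\vph$ minimize $\E^{\la,\vep}_\mu$ with $\la=ah^2$, $\vep=h^4$. Then $\vph$ is a reparameterization of an $H^2$ curve $g=f+u:[\alpha,\beta]\to\R^d$, where
\[
\ip{u}{f'}=0,\qquad|\alpha|+|\beta-\ell|\le Ch,\qquad\|u\|_{[\alpha,\beta]}\le C\big(\Res+a^{1/12}h^2\big).
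\]
Moreover, if $S$ is a Borel function such that $g(S)$ is a point of $\Gamma_\vph$ nearest to $x$, then $\pi[|S-t|^2;\A]\le Cah^3$ for a set $\A$ with $\pi(\A)\ge1-Ch$.
\end{thm}

The proof uses two comparisons.
\begin{enumerate}
\item[(i)] The first is accurate to order $ah^3$. This is all that a curve can gain from the noise or from a different order. A turn within a distance comparable to $h$ costs about $h^3$, which is much more. It follows that $\vph$ is a graph over $f$.
\item[(ii)] The second is with the arc of $f$ lying under this graph. It is accurate to order $a^{1/6}h^4$, because the two curves gain almost the same amount from the noise and from shortening the ends.
\end{enumerate}

\subsection{Minimizers are graphs}
Let $\vph$ be as in Theorem \ref{det}, and let $\vph(S)$ be a point of $\Gamma_\vph$ nearest to $x$. We keep the notation $L,w,W,D,G,B$ of Section \ref{prel}.

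\begin{lem}\label{apriori}
We have $W+h^4B^2\le Cah^3$ and $|L-\ell|+D\le Ch$. Moreover
\begin{equation}\label{mass}
\pi\big(t\in I,\ |w|\le h/40\big)\ge ch\qquad\text{for every interval }I\subseteq[0,\ell]\text{ of length }h/40 .
\end{equation}
\end{lem}

\begin{proof}
Split $[0,L]$ into at most $1+L/h$ intervals $J$ of length at most $h$. If $S\in J$ and $|w|<100h$, then $f(t)$ lies in a ball of radius $101h$ determined by $J$. By \eqref{chord}, $t$ then lies in one of at most $C$ cells. We apply Lemma \ref{gain}(i) to these pairs, and Lemma \ref{gain}(ii) with $r=100h$, to get
\[
\pi[G]\le Ch^4\Big(a(1+L/h)+\sqrt{a(1+L/h)}\,B+1+L+\sqrt LB\Big)\le Cah^3(1+L)+\tfrac12h^4B^2 .
\]
The curve $f|_{[0,\ell]}$ has energy at most $\pi[|\xi|^2]+ah^2\ell+Cah^3$. By minimality,
\[
\tfrac12W+\tfrac12h^4B^2+ah^2(L-\ell)\le Cah^3(1+L).
\]
In particular $L\le\ell+Ch$. By Lemma \ref{length}, $ah^2(L-\ell)\ge-Cah^3-CaW$. For small $a_0$ we conclude that $W+h^4B^2\le Cah^3\le h^3$. The second part of Lemma \ref{length} now gives $L\ge\ell-Ch$ and $D\le Ch$. Finally $\pi(|w|>h/40)\le Cah$, so \eqref{mass} follows from \eqref{H1}.
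\end{proof}

\begin{lem}\label{graph}
Fix an absolute constant $\delta_0>0$. If $a_0$ is small enough, then $\vph$ is a reparameterization of an $H^2$ curve $g=f+u:[\alpha,\beta]\to\R^d$ with
\[
\ip{u}{f'}=0,\qquad|u|\le Ch,\qquad|u'|\le\delta_0,\qquad|\alpha|+|\beta-\ell|\le Ch .
\]
\end{lem}

\begin{proof}
We choose a small $\delta$, then a large $R$, then $a_0$, all depending only on $K$.

\smallskip
Claim. For every $s\in[0,L]$ there are $t_s\in[0,\ell]$ and a sign $e_s$ such that
\[
|\vph(s)-f(t_s)|\le CRh,\qquad|\vph'(s)-e_sf'(t_s)|\le\delta .
\]

Split $[0,\ell]$ into $m\le C$ intervals of length at most $r_0$. Take an interval of length $Rh$ in $[0,L]$ containing $s$, and $m+1$ points in it with spacing $Rh/m$. Since $D\le Ch$, two of them, $s_1<s_2$, satisfy $|\vph(s_i)-f(t_i)|\le Ch$ for some $t_1,t_2$ with $|t_1-t_2|\le r_0$. By \eqref{chord}, $|t_2-t_1|\le C(s_2-s_1)$. On the chosen interval $\vph'$ varies by at most $B\sqrt{Rh}\le C\sqrt{aR}$. Comparing the two chords gives
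\[
\vph'(s)=\frac{t_2-t_1}{s_2-s_1}f'(t_1)+O\big(R^{-1}+\sqrt{aR}+Rh\big).
\]
As $|\vph'|=1$ and $|f'|=1+O(h)$, the claim holds with $t_s=t_1$.

\smallskip
If $s'$ is close to $s$, the claim and \eqref{trans} give $|t_s-t_{s'}|\le4K\delta\le r_0/2$, and hence $e_s=e_{s'}$. So the sign is constant, and after reversing $\vph$ if necessary it is positive.

On $[t_s-r_0,t_s+r_0]$ the function $t\mapsto\ip{\vph(s)-f(t)}{f'(t)}$ has derivative at most $-1/2$. It therefore has a unique zero $\theta(s)$ there, and $|\theta(s)-t_s|\le CRh$. For $s'$ close to $s$, the point $\theta(s')$ lies in the same interval. By the implicit function theorem $\theta$ is $C^1$, with
\[
\theta'=\frac{\ip{\vph'}{f'(\theta)}}{|f'(\theta)|^2-\ip{\vph-f(\theta)}{f''(\theta)}}=1+O(\delta).
\]
Since $f''$ is Lipschitz, $\theta$ is an $H^2$ diffeomorphism onto an interval $[\alpha,\beta]$. Let $g:=\vph\circ\theta^{-1}$ and $u:=g-f$. Then $\ip{u}{f'}=0$, $|u|\le CRh$ and $|u'|\le C\delta\le\delta_0$.

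From now on $R$ is absorbed in $C$. We have $\alpha\ge-Ch$ and $\beta\le\ell+Ch$. By \eqref{mass} with $I=[0,h/40]$, some $s\in[\alpha,\beta]$ satisfies $|f(s)-f(0)|\le Ch$. Applying the second line of \eqref{trans} to the point of $[0,\ell]$ nearest to $s$ gives $\alpha\le s\le Ch$. In the same way $\beta\ge\ell-Ch$.
\end{proof}

\subsection{Distance from the reference curve}

\begin{proof}[Proof of Theorem \ref{det}]
Let $g=f+u$ be given by Lemma \ref{graph}, with $\delta_0$ as in Claim 3 below, and let $U:=\|u\|_{[\alpha,\beta]}$. By a reflection and a cutoff at scale $h$, extend $u$ to $\R$ so that $\|u\|_\R\le CU$. From now on $S$ denotes the parameter of the nearest point on $g$, so that $S\in[\alpha,\beta]$ and $w=g(S)-f(t)$. Our competitor is $\psi:=f|_{[\alpha,\beta]}$.

If $|S-t|\le r_0$, then $\ip{w}{\tau(S)}=\ip{f(S)-f(t)}{\tau(S)}$, and \eqref{chord} gives $|S-t|\le2|w|$. If $|S-t|>r_0$, then $t$ and the point of $[0,\ell]$ nearest to $S$ both belong to $Z_{|w|+Ch}$. Let
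\[
\B:=\{|S-t|>r_0,\ |w|\le c_1\}
\]
be the set of data projecting on a wrong branch nearby, and let $\A$ be its complement. If $c_1=c_1(K)$ is small, Lemma \ref{cross} shows that $t\in[\alpha,\beta]$ on $\B$. Moreover
\begin{equation}\label{AB}
|S-t|\le C|w|\ \text{ on }\A,\qquad\pi(\B)\le W/h^2+\pi(t\in Z_{Ch})\le Ch .
\end{equation}
Together with Lemma \ref{apriori}, this proves the last statement of the theorem.

\medskip
Claim 1. We have $\pi[\ip{\xi}{u(t)}^2]\le Cah^3U^2$. There is also a function $Y=Y(t,x)$ such that
\[
|\ip{\xi}{u(s)-u(t)}|\le Y|s-t|\ \text{ for all }s,\qquad\pi[Y^2]\le CahU^2 .
\]

For $k\in\mathbb Z$ let $I_k:=[kh,(k+1)h)$, let $I_k^*:=I_{k-1}\cup I_k\cup I_{k+1}$, and let
\[
M_k:=\sup_{s\in I_k^*}\big(|\ip{\xi}{u(s)}|+h|\ip{\xi}{u'(s)}|\big).
\]
Apply \eqref{sob} to the scalar function $s\mapsto\ip{\xi}{u(s)}$, and then use Fubini's theorem and \eqref{H2}. This gives
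\[
\pi[M_k^2;\,t\in I_j]\le Cah^3\|u\|_{I_k^*}^2\qquad\text{for all }j,k .
\]
Summing over $j=k$ proves the first bound. For $t\in I_j$ let $Y^2:=Ch^{-2}\sum_kM_k^2/(1+|j-k|)^2$, so that $\pi[Y^2]\le CahU^2$. If $s\in I_j^*$, then $|\ip{\xi}{u(s)-u(t)}|\le M_j|s-t|/h$. If $s\in I_k$ with $|j-k|\ge2$, the same quantity is at most $M_j+M_k$, while $|s-t|\ge(1+|j-k|)h/3$. This proves the claim.

\medskip
Claim 2. The average-distance terms satisfy
\[
\int\big[\dist(x,\Gamma_\vph)^2-\dist(x,\Gamma_\psi)^2\big]d\mu\ge\pi\big[|u(S)|^2;\A\big]-2\pi\big[\ip{\xi}{u(t)}\big]-Ca^{1/6}(h^4+h^2U).
\]

On $\A$ we bound $\dist(x,\Gamma_\psi)$ by $|x-f(S)|$. Since $u(S)$ is orthogonal to $f'(S)$, \eqref{AB} and \eqref{sob} give
\begin{align*}
|x-g(S)|^2-|x-f(S)|^2&=|u(S)|^2-2\ip{\xi}{u(S)}-2\ip{f(t)-f(S)}{u(S)}\\
&\ge|u(S)|^2-2\ip{\xi}{u(t)}-CY|w|-C|w|^2h^{-1/2}U .
\end{align*}
By Claim 1 and Lemma \ref{apriori}, the last two terms have integrals at most $Cah^2U$. By Claim 1 and \eqref{AB}, $\pi[|\ip{\xi}{u(t)}|;\B]\le C\sqrt a\,h^2U$. So at this cost we may integrate the second term over the whole space.

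On $\B$ we bound $\dist(x,\Gamma_\psi)$ by $|x-f(t)|=|\xi|$, and we lose at most $\pi[G;\B]$. Let $r:=a^{-1/6}h$. On $\B\cap\{|w|<r\}$, Lemma \ref{cross} confines each of $t$ and $S$ to at most $C$ intervals of length $Cr$. The same holds for the arc-length parameter of $g(S)$. We apply Lemma \ref{gain}(i) to the resulting $Ca^{-1/3}$ pairs of intervals, and Lemma \ref{gain}(ii) to the set $\{|w|\ge r\}$. This gives
\[
\pi[G;\B]\le Ch^4(1+B)\big(a^{-1/3}\sqrt a+a^{1/6}\big).
\]
As $B\le C(1+U/h^2)$, the claim follows.

\medskip
Claim 3. The penalty terms of $\vph$ exceed those of $\psi$ by at least
\[
\tfrac12h^4\int_\alpha^\beta|u''|^2+2h^4\int_0^\ell\ip{f''}{u''}-C\big(h^5+\sqrt a\,h^2U+h^2U^2\big).
\]

Differentiating $\ip{u}{f'}=0$ twice and using \eqref{fbounds} gives
\begin{equation}\label{tang}
|\ip{u'}{\tau}|\le C|u|,\qquad|\ip{u''}{\tau}|\le C\big(|u'|+|u|/h\big).
\end{equation}
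Hence $|g'|\ge\ip{g'}{\tau}\ge|f'|-C|u|$, and $\la(L(\vph)-L(\psi))\ge-Cah^2U$.

The integral of the squared curvature of $g$ is $\int_\alpha^\beta Q_{g'}(g'')\,dt$, where
\[
Q_p(q):=|p|^{-5}\big(|p|^2|q|^2-\ip{p}{q}^2\big).
\]
There is an absolute constant $C_0\ge1$ such that $|Q_p(q)-Q_\tau(q)|\le C_0|p-\tau||q|^2$ whenever $|\tau|=1$ and $|p-\tau|\le1/2$. We take $\delta_0:=1/(8C_0)$, so that $|g'-\tau|\le|u'|+2Kh\le2\delta_0$. Since $Q_\tau(q)=|q|^2-\ip{q}{\tau}^2$,
\[
Q_{g'}(g'')-Q_{f'}(f'')\ge\tfrac12|u''|^2+2\ip{f''}{u''}-2K|\ip{u''}{\tau}|-\ip{u''}{\tau}^2-C(h+|u'|).
\]
By \eqref{tang}, the last three terms have integral at most $C(h+U/h+U^2/h^2)$. Replacing $[\alpha,\beta]$ by $[0,\ell]$ changes $\int\ip{f''}{u''}$ by at most $C\sqrt h\,U/h^2$. Multiplying by $h^4$ and using $h\le a$ proves the claim.

\medskip
Claim 4. $\displaystyle U^2\le C\Big(\pi\big[|u(S)|^2;\A\big]+h^4\int_\alpha^\beta|u''|^2\Big)$.

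\smallskip
All but at most $C$ of the intervals $[jh,jh+h/40]\subseteq[0,\ell]$ are disjoint from $Z_{Ch}$. If $t$ lies in such an interval and $|w|\le h/40$, then $(t,x)\in\A$ and $|S-t|\le h/20$. By \eqref{mass} these data have mass at least $ch$. So for these $j$ we can choose $s_j\in[\alpha,\beta]$ with $|s_j-jh|\le h/10$ and
\[
h\sum_j|u(s_j)|^2\le C\pi\big[|u(S)|^2;\A\big].
\]
Now apply \eqref{interp} between consecutive points $s_j$, extending the first and last intervals to $\alpha$ and $\beta$, and sum.

\medskip
We add Claims 2 and 3 and use the minimality of $\vph$. The two terms which are linear in $u$ combine into the expression defining $\Res$. By Claim 4,
\[
U^2\le C\Res U+Ca^{1/6}(h^4+h^2U)+Ch^2U^2 .
\]
For small $h$ this gives $U\le C(\Res+a^{1/12}h^2)$.
\end{proof}

\subsection{Consequences of Theorem \ref{det}}
We now take $\pi:=\frac1n\sum_i\delta_{(T_i,X_i)}$ and write $\eta:=x-\gm(t)$. The following lemma is proven in the Appendix.

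\begin{lem}\label{sample}
Assume \eqref{param}. With probability at least $1-Ch$, for all unit vectors $v$, all intervals $I$ with $|I|\le h$, and all $u\in H^2([0,\ell];\R^d)$:
\begin{enumerate}
\item[(a)] \eqref{H1} holds with $C$ in place of $K$;
\item[(b)] $\pi[\ip{\eta}{v}^2;\,t\in I]\le Cah^4$;
\item[(c)] $\pi[(|\ip{\eta}{v}|-h/2)_+^2]\le Ch^5$;
\item[(d)] $|\pi[\ip{\eta}{u(t)}]|\le Ch^2\|u\|_{[0,\ell]}$;
\item[(e)] if also $\sigma^2\log(1/h)\le nh^5$, then $|\pi[\eta;\,t\in I]|\le Ch^3$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event of Lemma \ref{sample}. Suppose that a curve $f$ satisfies
\begin{equation}\label{near}
|f-\gm|\le Ch^2,\qquad|f'-\gm'|\le Ch,\qquad|f''|\le C,\qquad|f'''|\le C/h\qquad\text{on }[0,\ell].
\end{equation}
Then $f$ is a reference curve for $\pi$, with a larger constant depending only on $K$. Indeed, \eqref{trans} follows from Taylor's formula when $|s-t|\le c$, and from the same property of $\gm$ otherwise. Conditions \eqref{H1}--\eqref{H3} follow from (a)--(c), since $\xi=\eta+O(h^2)$.

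\medskip
(i) Extend $\gm$ by its tangent rays, and let $f(t):=\frac1{2h}\int_{t-h}^{t+h}\gm$ for $t\in[0,\ell]$. Then \eqref{near} holds. Also $|f'|^2=1+O(h^2)$ on $[0,\ell]$, because $f'$ is an average of unit vectors within $2Kh$ of each other. By (a) and \eqref{sob}, $\pi[|u(t)|^2]\le C\|u\|_{[0,\ell]}^2$ for every $u$. Together with (d) and \eqref{near}, this gives $\Res\le Ch^2$. By Theorem \ref{det}, $\vph$ is a reparameterization of $g=f+u$ with $\|u\|_{[\alpha,\beta]}\le Ch^2$.

We have $|g'|^2=|f'|^2-2\ip{f''}{u}+|u'|^2$. The set $[\alpha,\beta]\setminus[0,\ell]$ has length $O(h)$, and $|f'|=1+O(h)$ on it. Hence the arc-length $s(t):=\int_\alpha^t|g'|$ satisfies
\begin{equation}\label{arc}
|s(t)+\alpha-t|\le Ch^2 .
\end{equation}
In particular $|\alpha|+|\alpha+L-\ell|\le Ch$. Let $t\in[0,\ell]\cap[\alpha,\alpha+L]$. If $t\le\beta$, then $|\vph(t-\alpha)-\gm(t)|\le|u(t)|+Ch^2$. The remaining $t$ form a set of length at most $Ch^2$, on which this difference is at most $Ch$. Thus $\Delta(\vph,\gm)\le Ch^2$. The statement about the $S_i$ follows from \eqref{arc} and the last statement of Theorem \ref{det}.

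\medskip
(ii) The spline $f_*$ has defect zero, and $f_*''$ vanishes at $0$ and $\ell$. By Theorem \ref{det} it suffices to prove \eqref{near} for $f_*$. This expresses the known locality of smoothing splines (see e.g.\ \cite{Nyc}), and we give a direct proof. The error $e:=f_*-\gm$ satisfies, for all $u\in H^2$,
\begin{equation}\label{normal}
\pi\big[\ip{e(t)}{u(t)}\big]+h^4\int_0^\ell\ip{e''}{u''}=\pi\big[\ip{\eta}{u(t)}\big]-h^4\int_0^\ell\ip{\gm''}{u''}.
\end{equation}
By (e), summation by parts and \eqref{sob}, a cell $I$ contributes at most $Ch^{5/2}\|u\|_I$ to the right-hand side. By (a) and \eqref{interp}, $\pi[|e|^2;\,t\in I]+h^4\int_I|e''|^2\ge c\|e\|_I^2$.

Fix $t_0\in[0,\ell]$ and $\theta\in(0,1]$, and let $\omega(t):=\exp\big(-\theta\sqrt{1+(t-t_0)^2/h^2}\big)$. Then $h|\omega'|+h^2|\omega''|\le3\theta\omega$, and on each cell $\omega$ is comparable to its maximum $\omega_I$. Testing \eqref{normal} with $u=\omega e$ gives
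\[
(c-C\theta)\sum_I\omega_I\|e\|_I^2\le Ch^{5/2}\sum_I\omega_I\|e\|_I .
\]
Fix $\theta=\theta(K)$ small. Since $\sum_I\omega_I\le C$ and $t_0$ is arbitrary, $\|e\|_I\le Ch^{5/2}$ for every cell. By \eqref{sob} this gives the first two bounds in \eqref{near}. It also gives $\|f_*''\|_{L^2(I)}\le C\sqrt h$.

The function $f_*'''$ is piecewise constant, with jump $(\eta_i-e(T_i))/(nh^4)$ at $T_i$. By (a) and (e), it oscillates by at most $C/h$ on a cell. So on a cell $f_*''$ is within $C$ of an affine function whose slope is a value of $f_*'''$. The $L^2$ bound forces this affine function to be bounded by $C$. Hence $|f_*''|\le C$ and $|f_*'''|\le C/h$.
\end{proof}

\section{Sharpness}\label{sharp}

\subsection{The rate cannot be improved}\label{lower}
The term $\sigma^{4/3}$ comes from two curves which produce data with exactly the same law. The exponent was suggested by the duality of Bo{\l}botowski and Bouchitt\'e \cite{BB} for common majorants in the convex order, but the construction is elementary. The other term comes from the standard argument for regression \cite{Tsy}.

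\begin{proof}[Proof of Theorem \ref{minimax}]
In this proof all constants are absolute. It suffices to obtain each of the two terms separately. We use graphs of functions $q:[0,1]\to\R^{d-1}$ supported in $[1/3,2/3]$, with $|q'|,|q''|\le1$. These graphs are $3$-admissible. If the abscissa is sampled with a density in $[1/2,2]$, then the arc-length has a density in $[1/3,3]$.

\medskip
Claim. If two such graphs $\gm_0,\gm_1$ satisfy $\Delta(\vph,\gm_i)<\delta\le1/100$ for the same $\vph$, then $\|q_0-q_1\|_{L^2}\le4\delta$.

\smallskip
In both comparisons the endpoints are mismatched by at most $1/10$. So the part of $\gm_1$ above $[1/3,2/3]$ is compared with a part of $\vph$ which is in turn compared with $\gm_0$. The distance to $\Gamma_{\gm_0}$ therefore has $L^2$ norm at most $2\delta$ along that part of $\gm_1$. Since $q_0$ is $1$-Lipschitz, this distance is at least $|q_0-q_1|/2$, and the claim follows.

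\medskip
Fix a smooth $\chi\not\equiv0$ supported in $(0,1)$, with $|\chi^{(k)}|\le1$ for $0\le k\le3$. For an integer $m\ge1$ let $b:=1/(3m)$ and $\chi_j(z):=\chi\big((z-\frac13)/b-j\big)$, $0\le j<m$. Let $c_1$ be a small constant.

\medskip
Step 1. Let $m:=\lfloor\sigma^{-2/3}\rfloor$, $s:=c_1\sigma$ and $p:=s\sum_j\chi_j$. We work in a plane of $\R^d$. Draw $z$ uniformly from $[0,1]$, and let
\[
X:=\big(z\pm p(z),\ \pm s\big)\qquad\text{with probability }\tfrac12\big(1\pm p'(z)\big).
\]
The map $z\mapsto z\pm p(z)$ is a diffeomorphism of $[0,1]$ with derivative $1\pm p'$. Hence $X$ is uniform on $[0,1]\times\{-s,s\}$, just as it is when $p$ is replaced by $0$. On the other hand,
\[
\mathbb{E}[X\mid z]=\big(z+p(z)p'(z),\ sp'(z)\big).
\]
The first two derivatives of $pp'$ and $sp'$ are $O(s^2/b^3)=O(c_1^2)$. So this curve is the graph of a function $q$ as above, and its abscissa has a density in $[1/2,2]$. Given $z$, the two values of $X$ are at distance at most $2\sqrt2s$, so \eqref{subg} holds by Hoeffding's lemma. Finally $\|q\|_{L^2}\ge cs^2/b\ge c\sigma^{4/3}$.

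The same data are thus a $(K,\sigma)$-sample of a segment $\gm_0$ and of the graph $\gm_1$ of $q$. By the claim, the events $\{\Delta(\hat\vph,\gm_i)<c\sigma^{4/3}\}$, $i=0,1$, are disjoint for small $c$. One of them has probability at most $1/2$.

\medskip
Step 2. Let $m:=\lceil(c_1\sigma^2d/n)^{-1/5}\rceil$ and $M:=m(d-1)$. For $\omega=(\omega_j)_{j<m}$ with $\omega_j\in\{0,1\}^{d-1}$ let
\[
q_\omega:=b^2(d-1)^{-1/2}\sum_j\chi_j\,\omega_j .
\]
Sample the abscissa uniformly, and add noise with law $N(0,\sigma^2\mathrm{Id})$. The relative entropy between the laws of two such samples is at most $n\|q_\omega-q_{\omega'}\|_{L^2}^2/(2\sigma^2)\le nb^4/\sigma^2\le6c_1M$. By the Varshamov--Gilbert lemma, there are at least $2^{M/8}$ choices of $\omega$ at mutual Hamming distance at least $M/8$. For them $\|q_\omega-q_{\omega'}\|_{L^2}\ge cb^2$. By Fano's inequality, any rule which selects one of these $\omega$ from the data errs, for one of them, with probability at least
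\[
1-\frac{6c_1M+\log2}{(M/8)\log2}\ge\frac12 .
\]
Here we used that $c_1$ is small and $M\ge c_1^{-1/5}$. By the claim, $\hat\vph$ determines $\omega$ when $\Delta(\hat\vph,\gm_\omega)<cb^2$, for small $c$. As $b^2\ge c(\sigma^2d/n)^{2/5}$, the proof is complete.
\end{proof}

The example of Step 1 is local, and its noise has norm at most $\sigma$. As we read it, \cite{PS} states the rate $(\sigma^2\log n/n)^{2/5}$ for curves and bounded, centered, non-orthogonal noise up to $\sigma\approx n^{-4/7}$. Step 1 limits such a rate to $\sigma\lesssim n^{-3/4}$, up to a logarithm. We could not reconcile the two statements in the range between, and we do not use the results of \cite{PS}. There is no conflict with \cite{FILN,LY}, since the noise in Step 1 is not isotropic.

\subsection{The curvature term is needed}
The competitor below reverses a loop, as in the proof of injectivity in \cite{LS16}.

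\begin{proof}[Proof of Theorem \ref{needed}]
Constants may now depend on $\gm$. Let $\rho:=\sqrt\la$.

\medskip
Step 1. If $c_\gm$ is small, then $\min\E^{\la,\vep}_\mu\le\la-(\frac43+c)\rho^3$, with $c$ independent of $c_\gm$.

\smallskip
Remove an arc of length $\rho$ from each end of $\gm$. This lowers the length term by $2\rho^3$ and raises the distance term by at most $\frac23\rho^3$. Next, traverse the loop $\gm([t^*,t^{**}])$ backwards. This creates two corners at the double point. Cut each of them by a chord joining the points at distance $\theta\rho$ from it. The gain is at least $(c\theta-C\theta^3)\rho^3$, and we fix $\theta$ so that this is positive. Four corners remain. If $\vep>0$, insert at each a fixed smooth loop joining the two tangent directions, dilated by $\sqrt{\vep/\la}$. These loops and the curvature of $\gm$ cost at most $C(\sqrt{\vep\la}+\vep)\le C\sqrt{c_\gm}\,\rho^3$. This proves Step 1.

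\medskip
Step 2. If $c_\gm$ is small and a minimizer $\vph$ has $\Delta(\vph,\gm)<c_\gm$, then $\E^{\la,\vep}_\mu(\vph)\ge\la-(\frac43+C\rho^{1/8})\rho^3$.

\smallskip
Let $L:=L(\vph)$, $e(t):=\dist(\gm(t),\Gamma_\vph)$ and $W:=\int_0^1e^2$. The proofs of Lemmas \ref{cross} and \ref{length} do not use $f'''$, so they apply to $f=\gm$. With $h$ a large multiple of $\rho$, they give $\la L\ge\la-C\rho^3-W/2$. By Step 1, $W\le C\rho^3$. As $e$ is $1$-Lipschitz,
\begin{equation}\label{ends}
e\le C\rho,\qquad W\ge\tfrac13\big(e(0)^3+e(1)^3\big).
\end{equation}

Fix $r\le r_0/3$ such that $\gm$ is defined and straight within $3r$ of $t^*$ and $t^{**}$. Let $H:=1/\lceil\rho^{-3/4}\rceil$. In each interval $[kH,kH+H/10]$, $0<k<1/H$, choose a point where $e^2\le10W/H\le C\rho^{9/4}$. Discard the points within $r$ of $t^*$ or $t^{**}$, and add $0$ and $1$. We obtain $0=t_0<\dots<t_m=1$. The gaps lie in $[0.9H,1.1H]$, except for two long gaps of size $2r+O(H)$.

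Let $y_j=\vph(s_j)$ be a point of $\Gamma_\vph$ nearest to $\gm(t_j)$. Both curves are $1$-Lipschitz, so for small $c_\gm$ they are uniformly close, after orienting $\vph$. Since the $t_j$ stay away from $t^*$ and $t^{**}$, we get $|s_j-t_j|\le r/10$. We claim that
\begin{equation}\label{mst}
|s_i-s_j|\ge|y_k-y_{k+1}|\qquad\text{whenever }i\le k<j .
\end{equation}
This is clear if $j=i+1$, or if $t_j-t_i\ge3r$. In the other cases we use $|s_i-s_j|\ge|y_i-y_j|$ and $e\le C\rho\ll H$. If $[t_i,t_j]$ contains no long gap, then \eqref{chord} gives $|y_i-y_j|\ge1.5H\ge|y_k-y_{k+1}|$. If it contains one, then $\gm$ is straight on $[t_i,t_j]$, and $t_j-t_i\ge t_{k+1}-t_k+0.9H$. This proves \eqref{mst}.

In the complete graph on $\{0,\dots,m\}$, give the edges $\{k,k+1\}$ weight $|y_k-y_{k+1}|$, and the other edges $\{i,j\}$ weight $|s_i-s_j|$. By \eqref{mst}, the path $0,1,\dots,m$ is a minimal spanning tree. The path which follows the order of the $s_j$ has weight at most $L$. Hence $L\ge\sum_k|y_k-y_{k+1}|$. We project each side on the corresponding chord of $\gm$ and sum by parts, as in Lemma \ref{length}. The chords have total length at least $1-CH^2$, so
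\[
L\ge1-CH^2-e(0)-e(1)-C\rho^{9/8}.
\]
Step 2 follows from \eqref{ends} and the inequality $x^3/3-\rho^2x\ge-\frac23\rho^3$ for $x\ge0$.

\medskip
For small $c_\gm$ the two steps are incompatible, so no minimizer has $\Delta(\vph,\gm)<c_\gm$.
\end{proof}

\section{Appendix: estimates on the sample}

\begin{proof}[Proof of Lemma \ref{sample}]
By \eqref{param}, $h\ge1/n$. Hence, for any fixed $c$, we have $e^{-cnh}\le n^{-c/a_0}\le h^2$ if $a_0$ is small.

(a) Split $[0,\ell]$ into equal intervals of length between $h/160$ and $h/80$. By Chernoff's bound, outside an event of probability $Ch^{-1}e^{-cnh}$, each contains between one half and twice the expected number of labels. This gives (a). From now on we condition on labels with this property. Each cell then contains at most $Cnh$ of them.

Doubling a $\frac12$-net of the unit sphere, we get a set $\mathcal N$ of at most $5^d\le e^{2d}$ vectors of norm $2$ whose convex hull contains the unit ball. By convexity, it suffices to consider $v\in\mathcal N$ in (b) and (c), and to test (e) against $v\in\mathcal N$. For such $v$ let $Y_i:=\ip{\eta_i}{v}$. Then $\mathbb{E}e^{sY_i}\le e^{2\sigma^2s^2}$, and averaging over a Gaussian $s$ gives $\mathbb{E}\exp(Y_i^2/(16\sigma^2))\le\sqrt2$.

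(b) For a cell containing $m$ labels, Markov's inequality gives $\sum Y_i^2\le16\sigma^2(m+2d+nh)$, except with probability $e^{-2d-nh}$. Take a union bound over $\mathcal N$ and the cells, and note that $\sigma^2(h+d/n)\le2ah^4$.

(c) Let $V:=\sum_i(|Y_i|-h/2)_+^2/(16\sigma^2)$ and $y:=nh^5/\sigma^2$. By \eqref{param}, $y\ge d$, $hy\ge nh^3$ and $h^2/\sigma^2\ge1/h$. Since $(|Y_i|-h/2)_+^2\le(Y_i^2-h^2/4)_+$,
\[
\mathbb{E}e^V\le\big(1+\sqrt2\,e^{-1/(64h)}\big)^n\le e^{hy}\le1+h(e^y-1).
\]
Markov's inequality for $e^V-1$ gives $\mathbb{P}(V>3y)\le he^{-2y}$. A union bound over $\mathcal N$ proves (c), with $C=48$.

(d) We use the inequality of Hsu, Kakade and Zhang \cite{HKZ} in the following form. If $\mathbb{E}e^{\ip{\Xi}{v}}\le e^{\sigma^2|v|^2/2}$ for all $v$, and $\Sigma$ is positive semidefinite, then
\[
\mathbb{P}\big(\ip{\Sigma\Xi}{\Xi}>\sigma^2(2\tr\Sigma+3y\|\Sigma\|)\big)\le e^{-y}\qquad\text{for all }y>0 .
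\]
Let $\Xi:=(\eta_1,\dots,\eta_n)\in\R^{nd}$. Let $\Lambda u:=\frac1n(u(T_1),\dots,u(T_n))$, acting on $H^2$ with the norm $\|\cdot\|_{[0,\ell]}$, and let $\Sigma:=\Lambda\Lambda^*$. The functional in (d) has squared norm $\ip{\Sigma\Xi}{\Xi}$. By \eqref{sob} and (a), $\|\Sigma\|\le C/n$. By \eqref{sob}, each diagonal entry of $\Sigma$ is at most $C/(n^2h)$. Taking $y=1/h$ gives $\ip{\Sigma\Xi}{\Xi}\le C\sigma^2d/(nh)\le Ch^4$.

(e) List the $m$ labels of a cell in increasing order. By Doob's inequality, the partial sums of the $Y_i$ stay below $z$, except with probability $\exp(-z^2/(8m\sigma^2))$. Take $z^2=16m\sigma^2(d+\log(1/h))$, so that $z\le Cnh^3$. A union bound over $\mathcal N$ and the cells shows that all partial sums of the $\eta_i$ in all cells have norm at most $Cnh^3$, except with probability $Ch$. This gives (e).
\end{proof}

\end{document}
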